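# The Convergence History of One Simulation Determines the Steady Adjoint Gradient of a Generic Viscous Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A twin model is a differentiable equation fitted to the output of a simulator whose own equation is hidden. Its adjoint stands in for the missing adjoint of the simulator. A good fit does not by itself justify this, because a solution visits only a thin set of states, while the adjoint depends on derivatives transverse to that set.

This article shows that the approach to a steady state supplies the missing derivatives. It treats systems of any size in any space dimension, with constant scalar viscosity and Dirichlet data on a smooth bounded domain. Suppose that the steady state is linearly stable and non-resonant, and that the initial condition is generic in its basin. Then every twin with a sufficiently good fit and a bound on sufficiently many derivatives has steady gradient error at most $C(\mathcal T^{\theta}+e^{-RT})$. Here $\mathcal T$ is its integrated truncation error along one run of length $T$, and $\theta<1/2$ and $R>0$ are arbitrary. The same holds for derivatives of the objective of any fixed order. The twin may be any local law of second order, so the flux, source and viscosity may all be unknown. Non-resonance is proved for generic flux and forcing, and an example shows that it cannot be omitted.

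**Notations**

- $n$, $k$: the space dimension and the number of equations,
- $u$, $u_\infty$: the gray-box solution and its steady limit,
- $Ju=(u,\nabla u,\nabla^2u)\in\mathbb R^m$: the second-order jet, with $m=k(n+1)(n+2)/2$,
- $N$, $\tilde N$, $E=\tilde N-N$: the true law, the twin law and their difference,
- $c$, $\xi$: the control and the objective,
- $L$: the linearization at $u_\infty$,
- $V_\lambda$, $P_\lambda$: the generalized eigenspaces and Riesz projections of $L$,
- $\Sigma_p$: the set of sums of $p$ eigenvalues of $L$, repetitions allowed,
- $\mathcal B$: the basin of attraction of $u_\infty$,
- $\tau$, $\mathcal T$, $\mathcal M$: the residual, the integrated truncation error and the solution mismatch.

## 1. Motivation

Chen and Wang [1] call a simulator *gray-box* if it outputs its full solution but has no adjoint. They fit a twin model to one such solution and differentiate the twin. When this works, one run of the simulator yields the gradient with respect to any number of controls. Their identifiability theorem concerns one equation in one space dimension. They leave systems, higher dimensions and unknown sources open.

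The difficulty is already visible in steady design. Suppose that $k>n$ and that the steady solution $u_\infty$ embeds the domain in $\mathbb R^k$. Add to the flux a function that vanishes on the image of $u_\infty$ but has a nonzero normal derivative there. The steady solution stays the same, and the linearized equation changes. An unsteady solution adds only one dimension to the sampled set. If the unknown law may depend on $x$, then at each point the data form a single curve in $\mathbb R^m$.

However, this curve approaches its limit in a highly structured way. Formally,

$$u(t)=u_\infty+\sum_\lambda e^{\lambda t}W_\lambda+\sum_{\lambda,\lambda'}e^{(\lambda+\lambda')t}W_{\lambda\lambda'}+\cdots,$$

where the $W_\lambda$ are eigenfunctions of $L$. Insert this series into a twin with linearization $\tilde L$. If $\lambda$ is not a sum of several eigenvalues, the coefficient of $e^{\lambda t}$ in the residual is $(L-\tilde L)W_\lambda$. Each decaying mode therefore acts as a separate perturbation experiment. Since $L-\tilde L$ is a differential operator, finitely many modes should determine it.

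This article turns that calculation into a stability theorem, and proves that the required hypotheses hold generically.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain and let $\nu>0$. The gray-box solution $u(t,x)\in\mathbb R^k$ satisfies

$$\partial_tu+\sum_{j=1}^n\partial_jF^j(u)=\nu\Delta u+q(x,u)+b(x),\qquad u|_{\partial\Omega}=g,\tag{1}$$

with $F,q,b,g$ smooth. Abbreviate the equation as $\partial_tu=N(x,Ju)+b$. Let $u_\infty$ be a smooth steady state, and put

$$Lv=\nu\Delta v-\sum_j\partial_j(A^jv)+Qv,\qquad A^j=DF^j(u_\infty),\quad Q=D_uq(x,u_\infty),$$

with zero Dirichlet data. Each half-plane $\operatorname{Re}\lambda\ge-R$ contains finitely many eigenvalues of $L$.

The steady state is **stable** if all eigenvalues have negative real part. It is **non-resonant** if

$$\Sigma_p\cap\Sigma_{p'}=\emptyset\qquad\text{for }1\le p<p'.\tag{2}$$

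Multiple eigenvalues and Jordan blocks are allowed. Initial conditions lie in $u_\infty+X$, where $X=W_0^{1,2n}(\Omega;\mathbb R^k)$. The basin $\mathcal B$ of a stable steady state is open in this space.

Fix $0<\alpha<1$. The control is

$$c=(b,g)\in\mathcal C=C^{\alpha}(\overline\Omega;\mathbb R^k)\times C^{2,\alpha}(\partial\Omega;\mathbb R^k).$$

Any finite number of design variables acting through $b$ and $g$ is covered by the chain rule. A stable steady state continues smoothly to nearby controls. The objective $\xi(c)$ is a smooth functional of $(u_\infty(c),c)\in C^{2,\alpha}\times\mathcal C$.

A **twin** is an equation

$$\partial_t\tilde u=\tilde N(x,J\tilde u)+b,\qquad\tilde u|_{\partial\Omega}=g,$$

with $\tilde N$ smooth. It is **conservative** if it has the form (1) with another flux $\tilde F$ and source $\tilde q$. For a run of length $T\ge2$, define

$$\tau=\partial_tu-\tilde N(x,Ju)-b=-E(x,Ju),$$

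$$\mathcal T=\int_1^T\!\!\int_\Omega|\tau|^2,\qquad\mathcal M=\int_1^T\!\!\int_\Omega|\tilde u-u|^2.$$

These are the continuous versions of the two training criteria in [1], with the initial layer left out. Finally, $\|E\|_r$ denotes the $C^r$ norm of $E(x,z)$ on the set where $x\in\overline\Omega$ and $|z|\le1+\sup_{t\ge1}\|Ju(t)\|_\infty$.

## 3. Literature Review

### 3.1 Identification of fluxes and equations

Holden, Priuli and Risebro [2] reconstruct scalar fluxes from Riemann problems. Duan, Jiang, Liu and Peng [3] treat $2\times2$ systems in one dimension, using many designed experiments.

For a single solution, Scholl et al. [4] reduce identifiability to whether the sampled jets form a set of uniqueness for the model class. He, Zhao and Zhong [5] study linear evolution equations. Boullé et al. [6] prove a zero-one law for one-shot identification within a finite analytic dictionary. Shumaylov et al. [7] study ordinary differential equations, for which recovering a continuous vector field requires a dense trajectory. They also observe that a planar spiral determines an analytic vector field.

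The idea that one initial condition can excite every mode is classical for linear problems. See Suzuki and Murayama [8] for the one-dimensional heat equation, and Stanhope, Rubin and Swigon [9] for linear systems. These results and the spiral example are the closest precedents for the mechanism used here.

### 3.2 Gradients of fitted models

Park, Yang and Chandramoorthy [10] give examples of learned dynamics with small prediction error and incorrect Lyapunov exponents. Bishop et al. [11] use locality to recover a tangent linear model from an ensemble of perturbed runs. I use locality in the same way, with the modes of a single run in place of the ensemble.

### 3.3 Long-time expansions and generic spectra

Lemma 1 below adapts the expansion of Foias and Saut [12] for the Navier–Stokes equations. Privat and Sigalotti [13] prove generic non-resonance of the Dirichlet Laplacian under changes of domain. Here the operator is a non-self-adjoint system, and it can be changed only through the flux and the steady state.

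I know of no earlier theorem that recovers the adjoint of a nonlinear system of arbitrary size and dimension from one solution, within a nonparametric class of smooth laws. Section 4 states the results, Section 5 gives the resonant example, and the Appendix contains the proofs.

## 4. Estimate the Gradient by Using the Convergence History

### 4.1 The gradient estimate

**Theorem 1.** *Let $u_\infty$ be a stable, non-resonant steady state of (1), and let $p\ge1$. There is an open dense set $\mathcal B_p\subset\mathcal B$, whose complement in $\mathcal B$ is null for every nondegenerate Gaussian measure on $u_\infty+X$, with the following property.*

*Let $u(0)\in\mathcal B_p$, $0<\theta<1/2$ and $R>0$. There is an integer $r$ such that for every $K$ there are constants $C,\eta_0>0$ for which the statements below hold. They apply to all $T\ge2$ and all twins with $\|E\|_r\le K$, and*

$$\eta=\mathcal T^{\theta}+e^{-RT}.$$

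*(a) The two laws agree to order $p$ at the steady state, up to an error*

$$\sum_{i=0}^p\big\|D_z^iE(\cdot,Ju_\infty(\cdot))\big\|_{C^1(\overline\Omega)}\le C\eta.$$

*(b) If $\eta\le\eta_0$, the twin has a unique steady state in a fixed $C^{2,\alpha}$ neighborhood of $u_\infty$. Its objective $\tilde\xi$ satisfies*

$$\sum_{i=0}^p\|D^i\tilde\xi(c)-D^i\xi(c)\|\le C\eta,$$

*in the norms of multilinear forms on $\mathcal C$.*

*(c) If the twin is conservative, and $\tilde F,\tilde q$ are $K$-Lipschitz in $u$, then (a) and (b) also hold with $\mathcal M$ in place of $\mathcal T$.*

See Appendix 7.1 for the proof. The term $i=1$ in (b) is the error of the twin's adjoint gradient. Several features deserve comment.

- The estimate holds on the whole infinite-dimensional control space. It applies to every twin in the stated class, whatever basis or training algorithm produced it.
- A small truncation error is enough. No contraction or stability assumption is made on the twin.
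- The rate $R$ may exceed the rate at which the simulation itself converges. The price is a larger $r$.
- The exponent is nearly optimal. If $\tilde F=F+\varepsilon G$ changes the gradient to first order in $\varepsilon$, then $\mathcal T=O(\varepsilon^2T)$. Taking $T=\log^2\varepsilon$ excludes every $\theta>1/2$.
- Data errors are allowed. Suppose that the stored solution is within $\sigma\le1$ of $u$ in $L^2$, and that a twin as in (c) fits it within $\sigma$. Then $\eta=O(\sigma^{2\theta})$ once $T\ge R^{-1}\log(1/\sigma)$.

Letting $T\to\infty$ gives an exact statement.

**Corollary.** *Let $u_\infty$ be stable and non-resonant, and let $u(0)\in\bigcap_p\mathcal B_p$. If $u$ solves a twin for all $t\ge1$, then all derivatives of $\tilde\xi$ and $\xi$ agree at $c$. If, in addition, $N$ and $\tilde N$ are real analytic in $z\in\mathbb R^m$, then $\tilde N=N$.*

### 4.2 Genericity of non-resonance

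Condition (2) concerns the hidden equation, so it matters whether it is typical. Give the pairs $(F,b)$ the topology of uniform convergence of all derivatives on compact subsets of $\mathbb R^k$ and on $\overline\Omega$.

**Theorem 2.** *Fix any $n,k,\Omega,\nu,q$ and $g$. For a residual set of pairs $(F,b)$, every stable steady state of (1) is non-resonant.*

See Appendix 7.2 for the proof. The choice $q=0$ is allowed, so no reaction term is needed to move the eigenvalues.

## 5. A Resonant Example

The following example shows that Theorem 1 fails without (2), on an open set of initial conditions.

Take $\Omega=(0,\pi)$, $k=3$, $\nu=1$, $F=q=b=0$ and $u_\infty=xe_1$. The eigenvalues are $-l^2$, $l\ge1$, so (2) fails. Let $u(0)$ be within $\varepsilon_0$ of $xe_1+e_2\sin x$ in the maximum norm, with $\varepsilon_0$ small. Then

$$u=xe_1+e^{-t}\big(e_2\sin x+O(\varepsilon_0)\big)=\Phi(e^{-t},x),\qquad\Phi(s,x)=xe_1+\sum_{l\ge1}s^{l^2}\hat u_l\sin lx.$$

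The map $\Phi$ is smooth for $|s|<1$ and has rank two at $(0,\pi/2)$. It maps a neighborhood of that point onto a smooth surface $S$ through $z_*=(\pi/2)e_1$.

Suppose $u(t_i,x_i)\to z_*$. The first component gives $\sin x_i\ge1/2$ for large $i$. The second then forces $t_i\to\infty$, and hence $x_i\to\pi/2$. A small ball about $z_*$ therefore meets the range of $u$ only in $S$.

Choose a smooth $\psi$ supported in this ball, with $\psi=0$ on $S$ and $\nabla\psi(z_*)\ne0$. Put $\tilde F=\varepsilon\psi e_1$ with $\varepsilon\neq0$ small. Both $u$ and $u_\infty$ solve this twin, so $\mathcal T=\mathcal M=0$ for every $T$.

For $\xi=\int u_\infty\cdot e_1\,dx$, the true gradient with respect to $b$ is the adjoint state $\zeta=\frac12x(\pi-x)e_1$. Writing $\dagger$ for the transpose,

$$(\tilde L^\dagger-L^\dagger)\zeta=\varepsilon\,(\pi/2-x)\,\nabla\psi(xe_1)\not\equiv0.$$

The twin reproduces the whole history and has the wrong gradient.

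## 6. Conclusions

For generic systems of the form (1), one generic run converging to a stable steady state determines the gradient of every steady objective, and its higher derivatives. The dependence on the fitting error is Hölder continuous with exponent arbitrarily close to one, given enough smoothness. This answers the identifiability questions of [1] for steady objectives of such systems, including the case of an unknown source.

The constants and the smoothness index $r$ are not explicit. They depend on the equation and the initial condition, and they may be large near a resonance or when a needed mode is weakly excited. The boundary condition is assumed known. Inviscid shocks, the degenerate viscosity of the compressible Navier–Stokes equations, and flows that do not settle are not covered.

## 7. Appendix

### 7.1 Theorem 1

I use the following standard results.

**(F1)** $L$ generates an analytic semigroup on $L^{2n}$, and (1) defines a smooth local semiflow on $u_\infty+X$ [14]. By parabolic regularity, solutions starting in $\mathcal B$ have all derivatives bounded on $[1,\infty)\times\overline\Omega$.

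**(F2)** If $H$ is self-adjoint, $H^{-1}$ is in a Schatten class and $BH^{-1}$ is compact, then the generalized eigenvectors of $H+B$ are complete (Keldysh; see [15, Ch. V]). Hence the $V_\lambda$ span a dense subspace of $L^2$. Applying $L^{-l}$ shows that they also span a dense subspace of each domain $D(L^l)\subset H^{2l}$.

**(F3)** A strong solution of $|\partial_t\zeta-\nu\Delta\zeta|\le C(|\zeta|+|\nabla\zeta|)$ with zero Dirichlet data that vanishes at one time vanishes at all earlier times [16].

**(F4)** For polynomials $h$ of degree at most $l$ with coefficient norm one, the part of a fixed ball where $|h|<\varepsilon$ has measure at most $C\varepsilon^{1/l}$ [17].

**(F5)** On a bounded Lipschitz domain, for each $l$ and $0<\vartheta<1$ there is an $r$ such that $\|f\|_{C^l}\le C\|f\|_{H^{-2}}^{\vartheta}\|f\|_{C^r}^{1-\vartheta}$. This follows from Sobolev interpolation and embedding.

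Put $\Sigma=\bigcup_{p\ge1}\Sigma_p$. By stability, only finitely many of its elements have real part at least $-R$. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

#### Expansion of the solution

**Lemma 1.** *For $u(0)\in\mathcal B$ there are polynomials $\pi_\mu(t)$, $\mu\in\Sigma$, with coefficients in $C^\infty(\overline\Omega;\mathbb C^k)$, such that for every $R>0$*

$$\Big\|u(t)-u_\infty-\sum_{\operatorname{Re}\mu\ge-R}e^{\mu t}\pi_\mu(t)\Big\|_{C^2}\le C_Re^{-Rt},\qquad t\ge1.\tag{3}$$

*For $\lambda\in\Sigma_1$, the function $W_\lambda=\pi_\lambda(0)$ lies in $V_\lambda$. If $\Lambda\subset\Sigma_1$ is finite and closed under conjugation, then $u(0)\mapsto W_\Lambda=\sum_{\lambda\in\Lambda}W_\lambda$ is a $C^1$ submersion from $\mathcal B$ into the space $V_\Lambda$ of real elements of $\bigoplus_{\lambda\in\Lambda}V_\lambda$.*

*Proof.* The difference $w=u-u_\infty$ solves $w'=Lw+\mathcal N(w)$, where $\mathcal N:X\to L^{2n}$ is smooth, $\mathcal N(0)=0$ and $D\mathcal N(0)=0$. Choose $\gamma>0$ so that every eigenvalue has real part less than $-\gamma$, and no element of $\Sigma$ has real part in $-\gamma\mathbb N$.

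For $w(0)$ in a small ball $U\subset X$, variation of constants shows that $w(t)$ and its derivative with respect to $w(0)$ are $O(e^{-\gamma t})$. Regard $w(t)$ as an element of $C^1_b(U;X)$. I claim that in this space, for every $l\ge1$,

$$w(t)=\sum_{\operatorname{Re}\mu>-l\gamma}e^{\mu t}\pi_\mu(t)+O(e^{-l\gamma t}).\tag{4}$$

For $l=1$ the sum is empty. Assume (4), and insert it into the Taylor expansion of $\mathcal N$ of degree $l$. Since that expansion starts at degree two,

$$\mathcal N(w(t))=\sum_{\operatorname{Re}\mu>-(l+1)\gamma}e^{\mu t}h_\mu(t)+\rho(t),\qquad\rho(t)=O(e^{-(l+1)\gamma t}),$$

in $C_b^1(U;L^{2n})$. The $h_\mu$ are polynomials, and every exponent that occurs lies in some $\Sigma_p$ with $p\ge2$. By (2), none is an eigenvalue. So $(\partial_t+\mu-L)\pi_\mu=h_\mu$ has the polynomial solution

$$\pi_\mu=\sum_{i\ge0}(-1)^i(\mu-L)^{-i-1}h_\mu^{(i)}.$$

Subtracting the terms $e^{\mu t}\pi_\mu$ from $w$ leaves a solution $y$ of $y'=Ly+\rho$. Let $P$ be the sum of the $P_\lambda$ with $\operatorname{Re}\lambda>-(l+1)\gamma$. Variation of constants on the kernel and the range of $P$ gives

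$$y(t)=e^{tL}\Big(Py(0)+\int_0^\infty e^{-sL}P\rho(s)\,ds\Big)+O(e^{-(l+1)\gamma t}).$$

This proves (4) for $l+1$. It also shows that $e^{\lambda t}\pi_\lambda(t)=e^{tL}W_\lambda$ with $W_\lambda\in V_\lambda$.

Exponential expansions are unique, so the $\pi_\mu$ do not depend on $l$. Their coefficients are smooth in $x$, by induction and elliptic regularity. The remainder in (4) is thus bounded in every $C^r$ for $t\ge1$, by (F1). By (F5) it is $O(e^{-l\gamma t/2})$ in $C^2$. Taking $l$ large gives (3). A time shift extends (3) to all of $\mathcal B$.

Differentiate (4) at $w(0)=0$, where $Dw(t)=e^{tL}$. This gives $DW_\lambda(u_\infty)=P_\lambda$, so $DW_\Lambda$ is onto near $u_\infty$. For any point of $\mathcal B$ and large $t_0$,

$$W_\Lambda(u(0))=e^{-t_0L}W_\Lambda(u(t_0)).$$

It remains to show that the linearized evolution $S(t_0,0)$ along $u$ has dense range in $X$. Suppose $\varphi\in X^*$ annihilates this range. For $t<t_0$, parabolic smoothing makes $\zeta(t)=S(t_0,t)^*\varphi$ a strong solution of the adjoint equation, and $\zeta(0)=0$. That equation has bounded lower-order coefficients. By (F3), with time reversed, $\zeta=0$ on $[0,t_0)$. Letting $t\uparrow t_0$ gives $\varphi=0$. ∎

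#### The jets of the modes

**Lemma 2.** *Let $x_0\in\overline\Omega$ and $p\ge1$. There are eigenvalues $\lambda_1,\dots,\lambda_m$ with $|\operatorname{Re}\lambda_{i+1}|>p|\operatorname{Re}\lambda_i|$, and vectors $v_i\in V_{\lambda_i}$, such that $\det(Jv_1,\dots,Jv_m)$ is not flat at $x_0$.*

*Proof.* First I find $v_1,\dots,v_m$ in $D(L^\infty)=\bigcap_lD(L^l)$ with a non-flat determinant. If $x_0\in\Omega$, cut off a basis of the vector polynomials of degree at most two.

If $x_0\in\partial\Omega$, use boundary normal coordinates $(y,d)$, where $d$ is the distance to $\partial\Omega$. The operator $L^l$ equals $\nu^l\partial_d^{2l}$ plus terms with fewer normal derivatives. The conditions $L^lv|_{\partial\Omega}=0$ therefore determine the even normal derivatives of $v$ recursively and leave the odd ones free. By Borel's lemma, $D(L^\infty)$ contains functions that near $x_0$ have the form

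$$e_a\,y^\beta d^{2i+1}+O(d^{2i+2}),\qquad1\le a\le k,\quad|\beta|+i\le2.$$

There are $m$ of them. In their jet matrix, multiply the rows of $\partial_y^{\beta'}\partial_d^{i'}$ by $d^{i'}$, and divide each column by its factor $d^{2i+1}$. At $d=0$ the result equals the rescaled matrix of the leading monomials, which does not depend on $d$. That matrix is invertible, because the monomials are $d$ times a basis of the polynomials of degree at most two in $(y,d^2)$, and these are coordinates for $d>0$. The determinant is thus a power of $d$ times a nonvanishing smooth function.

In either case some derivative of the determinant is nonzero at $x_0$. This derivative is multilinear in the Taylor polynomials of the $v_i$ at $x_0$, of some order $\sigma$.

Next let $\Lambda\subset\Sigma_1$ be finite. I claim that the order-$\sigma$ Taylor polynomials of elements of the $V_\lambda$, $\lambda\notin\Lambda$, span those of $D(L^\infty)$. Let $\ell$ be a linear combination of derivatives at $x_0$ that annihilates these $V_\lambda$. Put $P_\Lambda=\sum_{\lambda\in\Lambda}P_\lambda$. By (F2), $\ell=\ell P_\Lambda$ on $D(L^l)$ for large $l$. The functional $\ell P_\Lambda$ is bounded on $L^2$, and it vanishes on the dense subspace $C_c^\infty(\Omega\setminus\{x_0\})$. Hence $\ell=0$ on $D(L^l)$, which proves the claim.

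By multilinearity, $v_1,v_2,\dots$ can now be replaced one at a time by generalized eigenvectors, keeping the derivative nonzero. At each step any finite set of eigenvalues can be avoided. This gives the required separation. ∎

For $\mu\in\Sigma_p$, define the symmetric tensor

$$Z_\mu(x)=\sum_{\lambda_1+\dots+\lambda_p=\mu}JW_{\lambda_1}(x)\otimes\dots\otimes JW_{\lambda_p}(x),$$

where the sum runs over ordered $p$-tuples of eigenvalues. Let $M=\dim\operatorname{Sym}^p\mathbb C^m$. Call $u(0)$ **$p$-exciting** if for every $x_0\in\overline\Omega$ there are $\mu_1,\dots,\mu_M\in\Sigma_p$ such that $\det(Z_{\mu_1},\dots,Z_{\mu_M})$ is not flat at $x_0$.

**Lemma 3.** *The $p$-exciting initial conditions contain an open dense subset of $\mathcal B$ whose complement in $\mathcal B$ is null for every nondegenerate Gaussian measure.*

*Proof.* Fix $x_0$, and take $\lambda_i,v_i$ from Lemma 2. The sums $\sum_i\beta_i\lambda_i$, over multi-indices with $|\beta|=p$, are distinct because of the separation of the real parts. Call them $\mu_1,\dots,\mu_M$.

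For a large finite $\Lambda$, the determinant $\det(Z_{\mu_1},\dots,Z_{\mu_M})$ is a polynomial $H(x,W)$ in $W=W_\Lambda$, with coefficients smooth in $x$. Evaluate it at the complex point where $W_{\lambda_i}=v_i$ and all other components vanish. Up to nonzero constant factors, its columns are then the symmetric products of the $Jv_i$. So $H$ is a nonzero constant times a power of $\det(Jv_1,\dots,Jv_m)$, and is not flat at $x_0$.

Consequently some $x$-derivative $h$ of $H$ is a nonzero polynomial in $W$ for every $x$ in a compact neighborhood $U\subset\overline\Omega$ of $x_0$. It remains nonzero on the real space $V_\Lambda$. By (F4), for small $a>0$ and every ball $B\subset V_\Lambda$,

$$\int_U\int_B|h(x,W)|^{-a}\,dW\,dx<\infty.$$

For almost every $W$, the function $|h(\cdot,W)|^{-a}$ is therefore integrable on $U$. This rules out a flat point in the relative interior of $U$, including points of $\partial\Omega$.

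Let $U'$ be a compact neighborhood of $x_0$ inside that interior. The set of $W$ for which $H(\cdot,W)$ is nowhere flat on $U'$ has full measure, and it is open by compactness. Its preimage under the submersion of Lemma 1 is open and dense in $\mathcal B$.

The complement of this preimage is Gaussian null. Indeed, the Cameron–Martin space is dense. So near each point it has a finite-dimensional subspace on whose translates $W_\Lambda$ is a local $C^1$ diffeomorphism, and Fubini's theorem applies.

Finally, cover $\overline\Omega$ by finitely many sets $U'$ and intersect the preimages. ∎

Let $\mathcal B_p$ be the intersection of the sets given by Lemma 3 for the orders $1,\dots,p$.

**Lemma 4.** *Let $H\in C^\infty(\overline\Omega)$ be non-flat at $x_0$. There is a neighborhood $U\subset\overline\Omega$ of $x_0$ with the following property. For every $0<\vartheta<1$ there are $r$ and $C$ such that*

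$$\sup_U|f|\le C\|Hf\|_\infty^{\vartheta}\qquad\text{whenever }\|f\|_{C^r}\le1.$$

*Proof.* Choose $U$ on which some derivative of $H$, of order $\sigma$, is bounded away from zero. For $x\in U$ and small $\varrho$, the set $\Omega\cap B(x,\varrho)$ contains a ball of radius comparable to $\varrho$.

After rescaling by $\varrho$, the Taylor polynomial of $H$ at $x$ of degree $\sigma$ has norm at least $c_0\varrho^\sigma$, and the remainder is $O(\varrho^{\sigma+1})$. By equivalence of norms on polynomials, $|H|\ge c_1\varrho^\sigma$ on some ball of radius $c_1\varrho$ inside $\Omega\cap B(x,\varrho)$. On that ball $|f|\le C\varrho^{-\sigma}\|Hf\|_\infty$.

The same norm equivalence, applied to the Taylor polynomial of $f$ of degree $r-1$, gives

$$|f(x)|\le C\big(\varrho^{-\sigma}\|Hf\|_\infty+\varrho^r\big).$$

Optimize in $\varrho$, and take $r/(r+\sigma)\ge\vartheta$. ∎

#### Proof of (a) and (c)

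Let $\delta$ be the supremum of $\|\tau\|_{H^{-2}((t,t+1)\times\Omega)}$ over $1\le t\le T-1$. Clearly $\delta\le C\mathcal T^{1/2}$. For a conservative twin,

$$\tau=(\partial_t-\nu\Delta)(u-\tilde u)+\nabla\cdot\big(\tilde F(u)-\tilde F(\tilde u)\big)-\big(\tilde q(x,u)-\tilde q(x,\tilde u)\big),$$

so $\delta\le C\mathcal M^{1/2}$ under the assumptions of (c). It therefore suffices to work with $\delta$.

Call a quantity *negligible* if for all $0<\vartheta<1$ and $R>0$ there is an $r$ such that, for every $K$, it is $O(\delta^\vartheta+e^{-RT})$ uniformly over $T\ge2$ and $\|E\|_r\le K$. Sums of negligible quantities are negligible. If $\Theta$ is negligible, and $\Theta'\le C\Theta^\vartheta$ holds for each $\vartheta<1$ once $r$ is large, then $\Theta'$ is negligible too.

By (F1), $\tau$ is bounded in $C^r$. By (F5), $\varepsilon=\sup_{[1,T]\times\Omega}|\tau|$ is negligible.

Put $a_i(x)=D_z^iE(x,Ju_\infty(x))/i!$. Fix a large $R$ and take $r\ge R/\gamma$. Taylor's formula and (3) give, uniformly in $x$ and $E$,

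$$E(x,Ju(t,x))=\sum_{\substack{\mu\in\Sigma\cup\{0\}\\ \operatorname{Re}\mu\ge-R}}e^{\mu t}f_\mu(t,x)+O(e^{-Rt}).\tag{5}$$

Here $f_0=a_0$, and the $f_\mu$ are polynomials in $t$ whose degrees are bounded independently of $E$.

Let $\mu\in\Sigma_l$. By (2), $\mu$ is not a sum of more than $l$ elements of $\Sigma$. If it is a sum of exactly $l$, all of them lie in $\Sigma_1$. Hence

$$f_\mu(0,x)=a_l(x)Z_\mu(x)+\sum_{i=1}^{l-1}a_i(x)Z_{\mu,i}(x),\tag{6}$$

with smooth tensors $Z_{\mu,i}$ independent of $E$ and $R$.

The sum in (5) belongs to a fixed finite-dimensional space of functions of $t$, which is invariant under translation. For $1\le t\le T-1$, the sum is at most $C(\varepsilon+e^{-Rt})$ on $[t,t+1]$. By equivalence of norms, the coefficients of each polynomial $s\mapsto e^{\mu t}f_\mu(t+s,x)$ obey the same bound. Evaluating at $s=-t$ gives

$$|f_\mu(0,x)|\le Ce^{\omega t}(\varepsilon+e^{-Rt}),\qquad\omega=|\operatorname{Re}\mu|+1.$$

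Take $R>\omega$, and let $t$ be the point of $[1,T-1]$ nearest to $R^{-1}\log(1/\varepsilon)$. Then

$$|f_\mu(0,x)|\le C\big(\varepsilon^{1-\omega/R}+e^{-(R-\omega)T}\big).$$

Since $R$ is arbitrary, $\|f_\mu(0,\cdot)\|_\infty$ is negligible for each fixed $\mu$. In particular $\|a_0\|_\infty$ is negligible.

Suppose that $1\le l\le p$ and that $\|a_i\|_\infty$ is negligible for all $i<l$. By (6), $\|a_lZ_\mu\|_\infty$ is negligible for each $\mu\in\Sigma_l$. Given $x_0$, let $H$ be a determinant of these tensors $Z_\mu$ that is not flat at $x_0$. One exists because $u(0)$ is $l$-exciting. Cramer's rule shows that $\|Ha_l\|_\infty$ is negligible.

The function $a_l$ is bounded in $C^{r-l}$. By Lemma 4 and a finite covering of $\overline\Omega$, $\|a_l\|_\infty$ is negligible. This completes the induction. By (F5), the norms $\|a_l\|_{C^1}$ are negligible as well. Taking $\vartheta=2\theta$ proves (a), for both $\mathcal T$ and $\mathcal M$.

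#### Proof of (b)

The steady equation reads $\Psi(u)=c$, where

$$\Psi:C^{2,\alpha}\to\mathcal C,\qquad\Psi(u)=\big(-N(\cdot,Ju),\,u|_{\partial\Omega}\big).$$

Define $\tilde\Psi$ in the same way. Zero is not an eigenvalue of $L$, so $D\Psi(u_\infty)$ is invertible by Schauder theory.

By (a), the derivatives of $\tilde\Psi-\Psi$ at $u_\infty$ of orders $0,\dots,p$ are $O(\eta)$. For $r\ge p+4$, both maps are uniformly bounded in $C^{p+1}$ on a fixed ball about $u_\infty$. For small $\eta$, the inverse function theorem gives a unique solution $\tilde u_\infty$ in a fixed smaller ball, and $\|\tilde u_\infty-u_\infty\|_{C^{2,\alpha}}=O(\eta)$. It follows that

$$D^i\tilde\Psi(\tilde u_\infty)-D^i\Psi(u_\infty)=O(\eta),\qquad i\le p.$$

The derivatives of an inverse map are polynomial expressions in these derivatives and the inverse of the first one. Thus the derivatives of $\tilde\Psi^{-1}$ and $\Psi^{-1}$ at $c$ differ by $O(\eta)$ up to order $p$. The chain rule gives (b), again for both $\mathcal T$ and $\mathcal M$. ∎

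### 7.2 Theorem 2

**Reduction to a persistent relation.** A flux $F$ and a smooth function $U$ with $U|_{\partial\Omega}=g$ determine the unique $b$ for which $U$ is steady. Let $\mathcal S$ be the open set of pairs $(F,U)$ for which $U$ is stable.

By the implicit function theorem and elliptic regularity, $(F,U)\mapsto(F,b)$ is a local homeomorphism on $\mathcal S$. Since $\mathcal S$ is second countable, this map sends meagre sets to meagre sets. It suffices to show that the resonant pairs are meagre in $\mathcal S$.

For an integer $R$, let $\mathcal Z_R$ consist of the pairs that violate (2) with $p,p'\le R$, using only eigenvalues of real part at least $-R$. This set is closed in $\mathcal S$, by continuity of eigenvalues. Suppose that it contains a nonempty open set.

After shrinking that set, there is an $R'>R$ such that no eigenvalue has real part $-R'$ and the total multiplicity in $\operatorname{Re}\lambda>-R'$ is constant. Shrink again about a point where the number of distinct eigenvalues in this half-plane is largest. These eigenvalues $\lambda_a$ then have constant algebraic multiplicities $m_a$. Only finitely many relations are possible, and each defines a closed set. So one of them holds on a smaller open set:

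$$f:=\sum_an_a\lambda_a=0,\qquad n_a\in\mathbb Z,\qquad\sum_an_a\ne0.\tag{7}$$

Fix $(F,U)$ in this set. The operator $L:H_0^1\to H^{-1}$ depends affinely on $(A,Q)\in L^\infty$. Hence the mean of each isolated group of eigenvalues is holomorphic in $(A,Q)\in L^\infty$ [18, Ch. VII]. Using these means, $f$ extends holomorphically to an $L^\infty$ neighborhood of the given coefficients. Its derivative is $\operatorname{tr}(\Pi\,\delta L)$, where

$$\Pi=\sum_a\frac{n_a}{m_a}P_{\lambda_a}.$$

The kernel of $\Pi$ is a finite sum $\sum_iv_i(x)\zeta_i(y)^T$, where $v_i$ and $\zeta_i$ are smooth and vanish on $\partial\Omega$. Define the matrix fields

$$\kappa=\sum_iv_i\zeta_i^T,\qquad\kappa_j=\sum_iv_i\,\partial_j\zeta_i^T.$$

Integration by parts and the trace formula give

$$Df[\delta A,0]=\sum_j\int_\Omega\operatorname{tr}(\delta A^j\kappa_j),\qquad\int_\Omega\operatorname{tr}\kappa=\operatorname{tr}\Pi=\sum_an_a.\tag{8}$$

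**The fields $\kappa_j$ vanish.** Let $G$ be a smooth flux and let $w\in C_c^\infty(\Omega;\mathbb R^k)$. Relation (7) holds at $(F+sG,\,U+s'w)$ for small $s,s'$. Its mixed derivative at $s=s'=0$ is

$$Df\big[D^2G(U)w,\,0\big]+D^2f\big[(DG(U),0),\,(D^2F(U)w,\,D_u^2q\,w)\big]=0.$$

The bilinear form $D^2f$ is bounded on $L^\infty$. Therefore

$$\Big|\sum_j\int_\Omega\operatorname{tr}\big((D^2G^j(U)w)\,\kappa_j\big)\Big|\le C\|DG\|_\infty\|w\|_\infty.$$

Fix indices $j,a,l$. Take $G^j(u)=h^2\cos(u_l/h+\phi)\,e_a$, and let the other spatial components of $G$ vanish. The supremum over $\|w\|_\infty\le1$ gives

$$\int_\Omega|\cos(U_l/h+\phi)|\,|(\kappa_j)_{la}|\le Ch.$$

Add the inequalities for $\phi=0$ and $\phi=\pi/2$, and let $h\to0$. This proves $\kappa_j=0$ for all $j$.

**The field $\kappa$ vanishes.** The transpose of $L$ is

$$L^\dagger\zeta=\nu\Delta\zeta+\sum_j(A^j)^T\partial_j\zeta+Q^T\zeta.$$

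Because $\Pi$ commutes with $L$, we have $\sum_i(Lv_i)\zeta_i^T=\sum_iv_i(L^\dagger\zeta_i)^T$. By the product rule, this identity is

$$\nu\Delta\kappa-\sum_j\partial_j(A^j\kappa)+Q\kappa-\kappa Q=\sum_j\big(2\nu\,\partial_j\kappa_j+\kappa_jA^j-A^j\kappa_j\big).$$

The right side is zero, so $|\Delta\kappa|\le C(|\kappa|+|\nabla\kappa|)$.

Both factors in each term of $\kappa$ vanish on $\partial\Omega$. Hence $\kappa$ and $\nabla\kappa$ vanish there. The extension of $\kappa$ by zero lies in $H^2(\mathbb R^n)$, has compact support, and satisfies the same inequality. By unique continuation [19], a vector-valued solution of this inequality that vanishes on an open set vanishes identically. So $\kappa=0$.

By (8), $\sum_an_a=0$, which contradicts (7). Every $\mathcal Z_R$ is therefore nowhere dense, and the resonant pairs are meagre. ∎
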